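# The Optimal Order of Measurements for Uniform Sparse Reconstruction Based on Difference of Two Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the least number of rows of a real matrix for which global minimization of a difference of two norms recovers every $k$-sparse vector in $\mathbb R^n$ from noiseless data, where $n\ge 2k\ge4$. For the $l_1$-$\epsilon l_{\sigma_q}$ model with $\epsilon\in[0,1]$ and $\theta:=1-\epsilon\min\{q,k\}/k>0$, this number has order**

$$\min\Big\{k\log\frac nk,\ \max\{k,q\}\Big(1+\frac{\log(n/k)}{\log(e/\theta)}\Big)\Big\}.$$

**For the $l_1$-$\epsilon l_r$ model it has order $k\log(n/k)$, uniformly in $r>1$ and $\epsilon\in[0,1]$. Both results follow from one formula, valid for every symmetric penalty that is nondecreasing and concave in the magnitudes of the entries. The lower bounds hold for all matrices, and Gaussian matrices attain them up to a constant factor for all these penalties at once.**

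***Index Terms*—compressed sensing, difference of convex norms, trimmed lasso, lower bounds, majorization, forbidden distances**

## I. Introduction

Sparse reconstruction asks for a solution of

$$(l_0)\quad \min_{x\in\mathbb R^n}\{\|x\|_0: Ax=b\},\qquad A\in\mathbb R^{m\times n}.$$

With a suitable matrix, this problem recovers every $k$-sparse vector from $2k$ measurements. Replacing $\|x\|_0$ by another penalty has a price in measurements, which is known for two classical choices. For the $l_1$ norm, order $k\log(n/k)$ is necessary and sufficient [8], [9], [17]. For $l_p$ with $0<p<1$ the order is $k+pk\log(n/k)$. Here sufficiency is due to Chartrand and Staneva [4], and necessity to Foucart, Pajor, Rauhut and Ullrich [8].

Wang [22] proposed two non-separable models,

$$(P_{\sigma_q})\quad \min_x\{\|x\|_1-\epsilon\|x\|_{\sigma_q}:Ax=b\},$$

$$(P_r)\quad \min_x\{\|x\|_1-\epsilon\|x\|_r:Ax=b\},$$

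where $\|x\|_{\sigma_q}$ is the sum of the $q$ largest magnitudes in $x$, and $r>1$. The exact recovery theorem of that paper [22, Theorem 2.3] says that $(P_{\sigma_q})$ finds the unique sparsest solution when $\epsilon=1$ and $q$ equals its sparsity. Experiments there suggest that both parameters may be lowered.

The first penalty has also been studied as two-level $l_1$ [14] and, for $\epsilon=1$, as the trimmed lasso [3] or a partial regularizer [19]. It is a special case of nonconvex sorted $l_1$ [15]. Lu and Li [19] give null space and restricted isometry conditions for recovery. Amir, Basri and Nadler [1] prove stable recovery for $\epsilon=1$, $q=k$ whenever every $2k$ columns are independent. For $(P_2)$, see [13], [23].

The closest general result is that of Tran and Webster [21]. Using majorization, they show that the $l_1$ null space property suffices for every nondegenerate symmetric concave penalty. Thus $O(k\log(n/k))$ measurements are enough. This leaves open how far below that number a given penalty can go.

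We answer this question up to absolute constants, for uniform noiseless recovery by global minimizers with $n\ge2k\ge4$.

- Theorems 2.1 and 3.1 give the optimal number of measurements for $(P_{\sigma_q})$ and $(P_r)$, for all $q$, all $r>1$ and all $\epsilon\in[0,1]$.
- Theorem 4.2 gives it for every symmetric, nondecreasing, concave penalty, through a test that involves no matrix. The known $l_1$ and $l_p$ orders are special cases.
- Corollary 4.3 shows that a single Gaussian matrix recovers with every such penalty for which any matrix recovers, at the cost of a constant factor in the number of rows.

The main new ingredient is Theorem 4.4. It finds, in the null space of every matrix with few rows, a vector with exactly $k$ large entries and a geometrically decaying remainder. Its proof extends the packing arguments of [8], [17] to infinitely many scales. Geometric superpositions of codewords were used for a different lower bound in [6]. To control the number of large entries we use the Frankl–Wilson polynomial method [10], [11] and a decomposition into primes, a combination we take from Keevash and Long [16].

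Sections II and III treat the two models, and Section IV states the general theorem. Section V concludes, and the longer proofs are in Section VI.

**Notation.** Throughout, $n\ge2k\ge4$ and

$$L:=\log(n/k).$$

We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants. The magnitudes of the entries of $x$ are $x_1^*\ge x_2^*\ge\cdots$, and

$$T_j(x):=\sum_{i>j}x_i^*=\|x\|_1-\|x\|_{\sigma_j}.$$

The vector $x_{[k]}$ keeps $k$ entries of largest magnitude. The all-ones vector of length $k$ is $\mathbf 1$, and $\oplus$ denotes concatenation. Short vectors are padded with zeros when needed.

A pair $(A,R)$ *recovers order $k$* if $R(z)>R(x)$ whenever $x$ is $k$-sparse, $z\ne x$ and $Az=Ax$. Let $m(R,k)$ be the least number of rows of a real matrix $A$ with this property.

## II. Difference of $l_1$ and $l_{\sigma_q}$ norms

### A. Exact recovery analysis

The distance from the setting of [22, Theorem 2.3] is measured by

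$$\theta:=1-\epsilon\,\frac{\min\{q,k\}}k .$$

**Theorem 2.1:** Let $n\ge2k\ge4$, $0\le q\le n$, $\epsilon\in[0,1]$ and $R=\|\cdot\|_1-\epsilon\|\cdot\|_{\sigma_q}$. If $\theta>0$, then

$$m(R,k)\asymp\min\Big\{kL,\ \max\{k,q\}\Big(1+\frac{L}{\log(e/\theta)}\Big)\Big\}. \tag{1}$$

If $\theta=0$, then $m(R,k)=\min\{n,k+q\}$.

The case $\theta=0$ is elementary. For $q=k$ it is the uniform form of Wang's theorem.

### B. Choice of $q$ and $\epsilon$

Formula (1) tells how far the two parameters can be relaxed. The following is immediate from it.

**Corollary 2.2:** Consider a sequence of problems as in Theorem 2.1, with $\theta>0$ and $n/k\to\infty$.

1. $O(k)$ measurements suffice if and only if $q=O(k)$ and eventually $\theta\le(k/n)^c$ for some fixed $c>0$.
2. $o(kL)$ measurements suffice if and only if $\max\{1,q/k\}=o\big(\min\{L,\log(e/\theta)\}\big)$.

**Example 2.3:** Let $\epsilon=1$ and $q=k-d$ with $1\le d\le k$, so that the sparsity is underestimated by $d$. Then

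$$m(R,k)\asymp k+\frac{k\log(n/k)}{\log(ek/d)}.$$

For $n=k^2$ and $d\le\sqrt k$, order $k$ measurements suffice, while $l_1$ needs order $k\log k$. If $d$ is a fixed fraction of $k$, no matrix improves on the order required by $l_1$. By (1), the same is true for every fixed $\epsilon<1$, whatever $q$ is.

## III. Difference of $l_1$ and $l_r$ norms ($r>1$)

It is suggested in [22, Remark 3.2] that $\|x\|_1-\|x\|_r$ approximates $\|x\|_0$ better as $r$ decreases to $1$. One might therefore expect the logarithmic factor to disappear in this limit, as it does for $l_p$ when $p\to0$. It does not.

**Theorem 3.1:** Let $n\ge2k\ge4$, $1<r\le\infty$ and $\epsilon\in[0,1]$. Then

$$m(\|\cdot\|_1-\epsilon\|\cdot\|_r,\ k)\asymp k\log(n/k).$$

The constants are independent of $r$ and $\epsilon$, so tuning these parameters to $n$ and $k$ cannot change the order.

For a given $\epsilon$, we can also identify a best norm to subtract. Call a norm $\|\cdot\|_\sharp$ *normalized symmetric* if it is invariant under signed permutations and $\|e_1\|_\sharp=1$.

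**Theorem 3.2:** Let $n\ge2k\ge4$ and $0\le\epsilon<1$. The minimum of $m(\|\cdot\|_1-\epsilon\|\cdot\|_\sharp,\ k)$ over all normalized symmetric norms is, up to absolute constants,

$$k+\frac{kL}{\log(e/(1-\epsilon))}.$$

This order is attained by $\|\cdot\|_{\sigma_k}$.

## IV. General penalties

### A. The staircase test

For finite vectors $a,b$, possibly of different lengths, write $a\preceq b$ if $T_j(a)\le T_j(b)$ for all $j\ge0$. Call $R:\mathbb R^n\to\mathbb R$ *admissible* if

$$a\preceq b\quad\Longrightarrow\quad R(a)\le R(b).$$

The relation $\preceq$ is weak supermajorization of the magnitudes. Every function of the magnitudes that is symmetric, nondecreasing and concave on $\mathbb R^n_+$ is therefore admissible [20, 3.A.8 and 3.C.2]. This includes $l_0$, $l_p$, SCAD, capped $l_1$ and log-sum.

It also includes $R=\|\cdot\|_1-\epsilon\|\cdot\|_\sharp$ for every normalized symmetric norm and $\epsilon\in[0,1]$. Indeed, on $\mathbb R_+^n$ this function is concave, nonnegative and superadditive, hence nondecreasing.

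For an integer $\ell\ge1$, define the *staircase*

$$\gamma_\ell:=\rho\mathbf 1\oplus\rho^2\mathbf 1\oplus\cdots\oplus\rho^\ell\mathbf 1,\qquad \rho:=(k/n)^{1/\ell}=e^{-L/\ell}.$$

**Definition 4.1:** The index $\ell(R,k)$ is the least integer $\ell\ge1$ such that either $(\ell+1)k>n$, or

$$R(u\oplus t\gamma_\ell)>R(u+t\mathbf 1)\qquad\text{for all }u\in\mathbb R_+^k,\ t>0. \tag{2}$$

**Theorem 4.2:** There are absolute constants $c,C>0$ with the following properties.

1. Let $n\ge2k\ge4$ and let $R$ be admissible. If $(A,R)$ recovers order $k$, then $A$ has at least $c\,k\,\ell(R,k)$ rows.
2. Let $G\in\mathbb R^{M\times n}$ have independent $N(0,1/M)$ entries. With probability at least $1-Ce^{-cM}$, the pair $(G,R)$ recovers order $k$ simultaneously for all $2\le k\le n/2$ and all admissible $R$ with $M\ge C\,k\,\ell(R,k)$.

In particular, $m(R,k)\asymp k\,\ell(R,k)$.

Neither separability nor homogeneity of $R$ is assumed. Combining the two parts gives a statement that does not mention the test.

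**Corollary 4.3:** With probability at least $1-Ce^{-cM}$, the following holds for all $2\le k\le n/2$ and all admissible $R$. If $(A,R)$ recovers order $k$ for some matrix $A$ with at most $(c/C)M$ rows, then so does $(G,R)$.

The restriction $k\ge2$ is needed. Any $n$ pairwise nonparallel unit columns in $\mathbb R^2$ let $l_1$ recover all $1$-sparse vectors, while the index has order $\log n$.

### B. A structure present in every null space

Call a vector $w$ *$\ell$-fast* if $\|w\|_0\le\ell k$ and, in the case $\ell\le L$, also

$$T_{ik}(w)\le2k\,e^{-(i+1)L/\ell}\qquad(i=0,1,2,\dots). \tag{3}$$

Summing a geometric series shows that $\gamma_\ell$ is $\ell$-fast.

**Theorem 4.4:** There is an absolute constant $C_0$ with the following property. Let $n\ge2k\ge4$, $k\le m<n$ and $\ell=\lceil C_0m/k\rceil$. For every $A\in\mathbb R^{m\times n}$ there are vectors $v\ne w$ with $Av=Aw$ such that $w$ is $\ell$-fast and $v$ has exactly $k$ nonzero entries, each of magnitude at least $1$.

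The exact count matters. A penalty such as $T_{k-1}$ vanishes on vectors with fewer than $k$ nonzero entries, and recovery of order $k$ says nothing about signals with more.

### C. Overall comparison

For sorted penalties the test reduces to one scalar inequality.

**Proposition 4.5:** Let $R(x)=\sum_i\omega_i(x_i^*)^p$, where $0<p\le1$ and $0\le\omega_1\le\cdots\le\omega_n$. Then $R$ is admissible. If $(\ell+1)k\le n$, then (2) is equivalent to $R(\gamma_\ell)>R(\mathbf 1)$.

*Proof:* The penalty is the minimum of $\sum_i\omega_{\pi(i)}|x_i|^p$ over permutations $\pi$. So it is symmetric, nondecreasing and concave in the magnitudes. Necessity of the inequality follows by taking $u=0$ and $t=1$.

Conversely, concatenation can only move an entry to a later rank, where the weight is at least as large. Hence $R(u\oplus t\gamma_\ell)\ge R(u)+t^pR(\gamma_\ell)$. Also $R(u+t\mathbf 1)\le R(u)+t^pR(\mathbf 1)$, and (2) follows. ■

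For $l_p$ the test reads $\sum_{i\le\ell}\rho^{pi}>1$. It fails for $\ell\le pL$ and holds for $\ell\ge\max\{2,3pL\}$. This gives back the order found in [4], [8].

TABLE I. OPTIMAL ORDER OF MEASUREMENTS ($n\ge2k\ge4$)

| Model | Order | Source |
|---|---|---|
| $l_1$ | $kL$ | [8], [9], [17] |
| $l_p$, $0<p<1$ | $k+pkL$ | [4], [8] |
| $(P_{\sigma_k})$, $\epsilon=1$ | $k$ | [22] |
| $(P_{\sigma_q})$, $q\le k$, $\theta>0$ | $k+kL/\log(e/\theta)$ | Theorem 2.1 |
| $(P_{\sigma_q})$, $q\ge k$, $\epsilon<1$ | $\min\{kL,\ q+qL/\log(e/(1-\epsilon))\}$ | Theorem 2.1 |
| $(P_r)$, $r>1$ | $kL$ | Theorem 3.1 |

## V. Conclusion

For every admissible penalty and $n\ge2k\ge4$, the number of measurements needed for uniform exact recovery is determined up to absolute constants by the staircase test. Gaussian matrices attain this order. The model $(P_r)$ always has the same order as $l_1$. The model $(P_{\sigma_q})$ moves between the orders of $l_1$ and $l_0$ according to (1).

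These results concern global minimizers and noiseless data. They do not give sharp constants, and they do not assert that a particular algorithm finds the minimizer.

## VI. Proofs

### A. Proof of Theorem 4.4

Let $p$ be a prime or $1$, and let $0<\alpha<1$. A *$p$-series on $V\subseteq\{1,\dots,n\}$* is a sum $\sum_{j\ge0}\alpha^jg^j$ with the following properties:

- each $g^j\in\{0,\pm1\}^n$ is supported in $V$;
- $\|g^0\|_0=2p$;
- $\|g^j\|_0\le4p-2$ for $j\ge1$.

We call the support of $g^0$ its *head*.

**Lemma 6.1:** Let $Q$ be a positive integer with $\alpha^m>(4/Q)^p$, and let $|V|\ge(2p-1)Q$. For every $A\in\mathbb R^{m\times n}$, some $p$-series on $V$ lies in $\ker A$.

*Proof:* Put $N=2p-1$, and identify a subset of $V$ with $\{1,\dots,N\}\times\{1,\dots,Q\}$. For a word $a\in\{1,\dots,Q\}^N$ let $\chi(a)=\sum_ie_{(i,a_i)}$. Then $\chi(a)-\chi(a')$ has exactly $2d(a,a')$ nonzero entries, all $\pm1$, where $d$ is the Hamming distance.

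*One scale.* A set $\mathcal C$ of words with no pair at distance exactly $p$ has at most $4^pQ^{p-1}$ elements. This is clear for $p=1$. For prime $p$ we use the argument of [10], [11]. Consider the $\mathbb F_p$-valued functions

$$f_a(y)=1-d(a,y)^{p-1},\qquad a\in\mathcal C.$$

Distances between distinct words of $\mathcal C$ are not divisible by $p$. So $f_a(a)=1$ and $f_a(a')=0$ for $a'\in\mathcal C\setminus\{a\}$, and the functions are linearly independent. Each is a sum of functions of at most $p-1$ letters of $y$. Hence $|\mathcal C|\le\binom N{p-1}Q^{p-1}\le4^pQ^{p-1}$.

*Many scales.* Consider strings $(a^0,\dots,a^{J-1})$ of $J$ words. Call two distinct strings *adjacent* if, at the first index where they differ, their words are at distance $p$. In a set of strings with no adjacent pair, each prefix has at most $4^pQ^{p-1}$ possible next words. Such a set therefore has at most $(4^pQ^{p-1})^J$ elements. There are $Q^{(2p-1)J}$ strings in all. So every partition of the strings into fewer than $(Q/4)^{pJ}$ classes puts an adjacent pair in one class.

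Choose $0<\alpha_1<\alpha$ with $\alpha_1^m>(4/Q)^p$. The points $A\sum_{j<J}\alpha^j\chi(a^j)$ lie in a bounded subset of $\mathbb R^m$ that does not depend on $J$. This set is covered by $O(\alpha_1^{-mJ})$ cubes of side $\alpha_1^J$, with an implied constant independent of $J$. For large $J$ this is fewer than $(Q/4)^{pJ}$ cubes, so two adjacent strings have their points in one cube.

Subtract the two sums $\sum_j\alpha^j\chi(a^j)$ and divide by $\alpha^{j_0}$, where $j_0<J$ is the first index at which the strings differ. The result is a $p$-series $g$ on $V$ with

$$\|Ag\|_2\le\sqrt m\,(\alpha_1/\alpha)^J.$$

The set of $p$-series on $V$ is compact, being a continuous image of a product of finite sets. Letting $J\to\infty$ proves the lemma. □

All heads have even size. The next lemma lets us reach odd sizes.

**Lemma 6.2:** In Lemma 6.1, suppose $|V|\ge2(2p-1)Q$. Then $\ker A$ contains two $p$-series on $V$ whose heads meet in exactly one index.

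*Proof:* We use a colouring argument of Lovász [18, Problem 13.33]. Consider the heads of all $p$-series on $V$ that lie in $\ker A$. Go through $V$ in order, colouring an index red unless this would complete an entirely red head, and blue otherwise.

One colour class has at least $(2p-1)Q$ elements, so it contains a head $E$ by Lemma 6.1. No head is red, so $E$ is blue. Any $i\in E$ was coloured blue because of a head $E'\ni i$ whose other indices are all red. Then $E\cap E'=\{i\}$. □

**Lemma 6.3:** There is an absolute integer $B$ such that, for every $k\ge2$,

$$\lceil k/2\rceil=p_1+\cdots+p_\nu,$$

where each $p_i$ is a prime or $1$, each $p_i\ge k/B$, and $\nu\le B$. If $k\ge3$, we may also require $\nu\ge2$ and $p_1=p_2$.

*Proof:* Every sufficiently large odd integer $N$ is a sum of three primes, each equal to $N/3+o(N)$ [2], [12]. In particular each is at least $N/4$.

Let $K=\lceil k/2\rceil$ be large. By Bertrand's postulate, choose a prime $p_1=p_2\in[K/8,K/4]$, and put $K'=K-2p_1\ge K/2$. If $K'$ is even, remove from it an odd prime in $[K'/4,K'/2]$. What remains is odd and at least $K/4$, and we split it into three primes as above. All parts are at least $k/32$.

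For the finitely many remaining $k$, take all $p_i=1$ and enlarge $B$. The bound $\nu\le B$ follows from $p_i\ge k/B$. □

We now prove the theorem, with $C_0\ge12B$ sufficiently large.

Suppose first that $\ell>L$. Take $v=\mathbf 1$ and $w=v+g$, where $g\ne0$ is a null vector with at most $m+1$ nonzero entries. Then $\|w\|_0\le3m\le\ell k$, which is all that is required.

Suppose now that $\lambda:=L/\ell\ge1$. Put

$$Q=\Big\lfloor\frac n{2Bk}\Big\rfloor,\qquad \alpha=\exp\Big(-\frac{kL}{2Bm}\Big).$$

Since $L\ge\ell\ge C_0$, we have $Q/4>e^{L/2}$ when $C_0$ is large. Thus each part $p_i$ from Lemma 6.3 satisfies

$$\alpha^m\ge e^{-p_iL/2}>(4/Q)^{p_i}.$$

Also $k/m\ge C_0/\ell$, so $\alpha\le e^{-6\lambda}$.

Choose $\nu$ disjoint sets of $2kQ$ indices, and note that $2p_i-1\le k$. If $k$ is even, take a null $p_i$-series on the $i$th set for each $i$. If $k$ is odd, take the first two series on the first set by Lemma 6.2, and the others as before. Change the sign of the second series, if necessary, so that the two leading terms agree at their common index.

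Adding the series gives

$$v+\sum_{j\ge1}\alpha^jg^j\in\ker A.$$

Here $v$ has exactly $k$ nonzero entries, each of magnitude $1$ or $2$. Both $\|g^j\|_0$ and $\|g^j\|_1$ are at most $\sum_i(4p_i-2)\le2k$.

Let $J=\lceil m/k\rceil$. There is a vector $y$ with at most $m$ nonzero entries that has the same image under $A$ as $\sum_{j>J}\alpha^jg^j$, and no larger $l_1$ norm. A basic optimal solution of the $l_1$ linear program is such a vector. Set

$$w=-\sum_{j=1}^J\alpha^jg^j-y.$$

Then $Aw=Av$ and $\|w\|_0\le3kJ\le6m\le\ell k$.

For $i\ge3J$ we have $T_{ik}(w)=0$. For $0\le i<3J$, the first $\lfloor i/3\rfloor$ terms of the sum occupy at most $ik$ coordinates. Therefore

$$T_{ik}(w)\le2k\sum_{j>\lfloor i/3\rfloor}\alpha^j\le4k\,\alpha^{(i+1)/3}\le4k\,e^{-2(i+1)\lambda}\le2k\,e^{-(i+1)\lambda}.$$

So $w$ is $\ell$-fast. Finally, $\|w\|_1\le2k/e<k\le\|v\|_1$, which gives $w\ne v$. □

### B. Proof of Theorem 4.2

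Call $h\ne0$ *$\ell$-slow* if

$$T_{ik}(h)\ge\sqrt k\,\|h_{[k]}\|_2\,e^{-9-iL/\ell}\qquad(i=1,\dots,\ell), \tag{4}$$

and, in the case $\ell\ge L$, also

$$T_k(h)>\|h\|_{\sigma_k}. \tag{5}$$

Every positive multiple of $(-\mathbf 1)\oplus\gamma_{3\ell}$ is $\ell$-slow. Indeed, for this vector $T_{ik}\ge k\rho^i$ with $\rho=e^{-L/(3\ell)}$, which gives (4). If $\ell\ge L$, then $\rho+\rho^2>1$, which gives (5).

Gaussian null vectors are slow as well. The proof uses a ratio of restricted singular values, as in [7].

**Lemma 6.4:** There are absolute constants $C_1\ge12$ and $c_1>0$ such that the following holds with probability at least $1-C_1e^{-c_1M}$. For all $2\le k\le n/2$ and $\ell\ge1$ with $M\ge C_1\ell k$, every nonzero vector in $\ker G$ is $\ell$-slow.

*Proof:* We may assume $M<n$, since otherwise $G$ is almost surely injective. For an integer $1\le s\le M/2$, put

$$\varphi=\frac{s\log(en/s)}M,\qquad U=4e^{\varphi},\qquad \eta=e^{-6-3\varphi}.$$

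There are at most $e^{M\varphi}$ supports $S$ of size $s$. By [5, Theorem II.13],

$$\mathbb P\big(\|G_S\|>1+\sqrt{s/M}+\tau\big)\le e^{-M\tau^2/2}.$$

Taking $\tau=\sqrt{2+2\varphi}$ shows that $\|G_S\|\le U$ for all such $S$, except with probability $e^{-M}$.

For a fixed unit vector $z$, the chi-square lower tail bound gives $\mathbb P(\|Gz\|_2\le\eta)\le(e\eta^2)^{M/2}$. On each support, take an $\eta/(2U)$-net of the unit sphere with at most $(5U/\eta)^s$ points. The probability that some net point has $\|Gz\|_2\le\eta$ is at most

$$e^{M\varphi}(5U/\eta)^{M/2}(e\eta^2)^{M/2}=(20e^{-5})^{M/2}\le e^{-M}.$$

Hence, except with probability $Me^{-M}$, for every $s\le M/2$ and every $s$-sparse $z$,

$$\tfrac12\eta\|z\|_2\le\|Gz\|_2\le U\|z\|_2. \tag{6}$$

Let $Gh=0$, $1\le i\le\ell$ and $s=2ik$. Split $h$ into its $s$ largest entries and subsequent blocks of $ik$ entries, in decreasing order of magnitude. The $l_2$ norm of each later block is at most $(ik)^{-1/2}$ times the $l_1$ norm of the preceding $ik$ entries. So (6) gives

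$$\tfrac12\eta\|h_{[k]}\|_2\le U\,T_{ik}(h)/\sqrt{ik}.$$

We have $2U/\eta\le e^{9+4\varphi}$. Since $L\ge\log2$, we also have $4\varphi\le12ikL/M\le iL/\ell$. This proves (4).

For (5) we use the classical Gaussian recovery theorem and its null space form [9, Chapters 4 and 9]. There are absolute $C',c'>0$ such that, if $M\ge C'k\log(en/k)$, then (5) holds on $\ker G\setminus\{0\}$ with probability at least $1-2e^{-c'M}$. Apply this to the largest such $k\le n/2$, if there is one. Property (5) then holds for all smaller $k$ too. If $\ell\ge L$ and $C_1\ge3C'$, then $M\ge C_1kL\ge C'k\log(en/k)$, as required. □

The next lemma links slow and fast vectors. It does not involve the penalty.

**Lemma 6.5:** Let $x$ be $k$-sparse, let $h$ be $40\ell$-slow, and let $w$ be $\ell$-fast. Then there are $u\in\mathbb R_+^k$ and $t>0$ with

$$u\oplus tw\preceq x+h\qquad\text{and}\qquad x\preceq u+t\mathbf 1. \tag{7}$$

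*Proof:* We use the elementary relations

$$T_j(a\oplus b)=\min_{i+i'=j}\big(T_i(a)+T_{i'}(b)\big),\qquad T_{i+i'}(a+b)\le T_i(a)+T_{i'}(b).$$

They show that $a+b\preceq a\oplus b$, and that concatenation with a fixed vector preserves $\preceq$. Entrywise domination of magnitudes also implies $\preceq$. Fix a set $S\supseteq\operatorname{supp}x$ of size $k$.

*Case 1: $L\le40\ell$.* Here (5) holds, and the argument is a version of the result of [21]. We claim that

$$T_j(x+h)>T_j(x)\qquad(0\le j<(\ell+1)k). \tag{8}$$

For $j\ge k$ in this range, (4) gives $T_j(x+h)\ge T_{(\ell+2)k}(h)>0=T_j(x)$.

For $j<k$, let $I$ index the $j$ largest magnitudes of $x+h$, and put $a=|I\setminus S|$. Obtain $W$ from $S\setminus I$ by deleting the $a$ indices at which $|h|$ is largest. Then $|W|=k-j$, and

$$T_j(x)\le\|x_W\|_1,\qquad \|h_W\|_1\le\|h\|_{\sigma_k}-\|h\|_{\sigma_a}.$$

Since $|S\cup I|=k+a$, we also have

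$$\|h_{(S\cup I)^c}\|_1\ge T_{k+a}(h)\ge T_k(h)-\|h\|_{\sigma_a}.$$

Consequently

$$T_j(x+h)\ge\|x_W\|_1-\|h_W\|_1+\|h_{(S\cup I)^c}\|_1\ge T_j(x)+T_k(h)-\|h\|_{\sigma_k},$$

and (8) follows from (5).

Take $u=|x_S|$. The vector $u\oplus tw$ has at most $(\ell+1)k$ nonzero entries, and $T_j(u\oplus tw)\le T_j(x)+t\|w\|_1$. So (7) holds for small $t>0$.

*Case 2: $\lambda:=L/\ell>40$.* Scale $x$ and $h$ together so that $\|h_{[k]}\|_2=\sqrt k$. Define, entrywise,

$$t=e^{\lambda/2},\qquad u=(|x_S|-t\mathbf 1)_+,\qquad y=(|h_S|-t\mathbf 1)_+ .$$

Clearly $x\preceq u+t\mathbf 1$. Moreover $\|y\|_1\le\|h_S\|_2^2/t\le k/t$, and $u\le|(x+h)_S|+y$ entrywise. Hence

$$u\oplus tw\preceq(x+h)_S\oplus y\oplus tw.$$

Up to the order of its entries, $x+h$ equals $(x+h)_S\oplus h_{S^c}$. It therefore suffices to show that $y\oplus tw\preceq h_{S^c}$.

For $j\ge(\ell+1)k$ we have $T_j(y\oplus tw)=0$. Let $ik\le j<(i+1)k$ with $0\le i\le\ell$. If $i=0$, then (3) gives

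$$T_j(y\oplus tw)\le k/t+2kte^{-\lambda}=3ke^{-\lambda/2}.$$

If $i\ge1$, we discard the $k$ entries of $y$ and obtain

$$T_j(y\oplus tw)\le t\,T_{(i-1)k}(w)\le2ke^{-(i-1/2)\lambda}.$$

In both cases $T_j(y\oplus tw)\le3ke^{-(i+2)\lambda/6}$. On the other hand, (4) gives

$$T_j(h_{S^c})\ge T_{(i+2)k}(h)\ge ke^{-9-(i+2)\lambda/40}.$$

The required inequality follows because

$$(i+2)\lambda\Big(\frac16-\frac1{40}\Big)>11>9+\log3. \qquad\square$$

*Proof of part 2.* Work on the event of Lemma 6.4. Let $\ell=\ell(R,k)$ and $M\ge40C_1k\ell$. If $(\ell+1)k>n$, then $M>n$ and $G$ is almost surely injective.

Otherwise (2) holds. Let $x$ be $k$-sparse and $h\in\ker G\setminus\{0\}$. Then $h$ is $40\ell$-slow. Lemma 6.5 with $w=\gamma_\ell$, admissibility and (2) give

$$R(x+h)\ge R(u\oplus t\gamma_\ell)>R(u+t\mathbf 1)\ge R(x).$$

*Proof of part 1.* Let $A$ have $m$ rows, and suppose that $(A,R)$ recovers order $k$. Since $k\,\ell(R,k)\le n$, we may assume $m<n$. Then $m\ge2k$, because otherwise two distinct $k$-sparse vectors have the same image.

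Take $\ell,v,w$ from Theorem 4.4. We show that

$$\ell(R,k)\le120\ell. \tag{9}$$

This suffices, since $120\ell\le120(C_0+1)m/k$.

If (9) is false, then $(120\ell+1)k\le n$ and (2) fails at $120\ell$ for some $u_0,t_0$. Put

$$x=u_0+t_0\mathbf 1,\qquad h=t_0\big((-\mathbf 1)\oplus\gamma_{120\ell}\big).$$

Then $R(x+h)\le R(x)$, and $h$ is $40\ell$-slow. Let $u,t$ be given by Lemma 6.5. Place the entries of $u$ on the support of $v$, with the signs of $v$, and call the result $\bar u$. Set

$$x'=\bar u+tv,\qquad z'=\bar u+tw.$$

The vector $x'$ is $k$-sparse, $z'\ne x'$ and $Az'=Ax'$. Furthermore,

$$z'\preceq u\oplus tw\preceq x+h,\qquad x\preceq u+t\mathbf 1\preceq x'.$$

Hence $R(z')\le R(x+h)\le R(x)\le R(x')$, which contradicts recovery. □

### C. Proofs of Theorems 2.1, 3.1 and 3.2

By Theorem 4.2 it is enough to estimate $\ell(R,k)$. We begin with two observations.

First, if $\ell(R,k)<L$, then (2) holds at $\ell=\ell(R,k)$. This is because $\ell+1<L+1\le n/k$.

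Second, let $R=\|\cdot\|_1-\epsilon\|\cdot\|_\sharp$, with a normalized symmetric norm, $\epsilon\in[0,1]$ and $R(\mathbf 1)>0$. Then

$$\ell(R,k)\le\lceil3L\rceil\le5L. \tag{10}$$

To see this, let $\ell=\lceil3L\rceil$, and assume $(\ell+1)k\le n$, since otherwise there is nothing to prove. We have $\ell\ge2$ and $t':=t(\rho+\rho^2)>t$. Since $u+t'\mathbf 1\preceq u\oplus t\gamma_\ell$, superadditivity on $\mathbb R_+^n$ gives

$$R(u\oplus t\gamma_\ell)\ge R(u+t'\mathbf 1)\ge R(u+t\mathbf 1)+(t'-t)R(\mathbf 1).$$

This proves (2).

**Proof of Theorem 2.1.** If $\theta=0$, then $R=T_q$ with $q\ge k$. Recovery holds exactly when no nonzero null vector has at most $k+q$ nonzero entries. This requires $\min\{n,k+q\}$ rows, and a generic matrix with that many rows has the property.

Let $\theta>0$, and put $\beta=\max\{1,q/k\}$ and $\Lambda=\log(e/\theta)$. We must show that

$$\ell(R,k)\asymp\min\{L,\ \beta(1+L/\Lambda)\}.$$

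By Proposition 4.5, the test (2) reads

$$(1-\epsilon)\|\gamma_\ell\|_1+\epsilon\,T_q(\gamma_\ell)>k\theta. \tag{11}$$

*Upper bound.* By (10), $\ell(R,k)\le5L$. If $\Lambda<2$, this is enough, since then $\beta(1+L/\Lambda)\ge L/2$. If $\Lambda\ge2$, put

$$i=\lceil\beta\rceil+1\le3\beta,\qquad \ell=\lceil i(1+2L/\Lambda)\rceil.$$

The $i$th block of $\gamma_\ell$ lies beyond its $q$ largest entries, and $iL/\ell<\Lambda/2\le\log(1/\theta)$. So the left side of (11) is at least $k\rho^i>k\theta$. Thus either $(\ell+1)k>n$ or (2) holds, and in both cases $\ell(R,k)\le\ell$.

*Lower bound.* Suppose $\ell=\ell(R,k)<L$. Then (11) holds and $\rho<1/e$, so $\|\gamma_\ell\|_1<0.6k$. Since $1-\epsilon\le\theta$, it follows that $T_q(\gamma_\ell)>0.4k\theta$. In particular $\ell k>q$, so $\ell\ge\beta$. Moreover,

$$0.4k\theta<T_q(\gamma_\ell)\le2k\rho^{\lfloor q/k\rfloor+1}\le2k\rho^{\beta}.$$

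Hence $\beta L/\ell<\log(5/\theta)\le2\Lambda$. Together these give $3\ell\ge\beta(1+L/\Lambda)$. □

**Proof of Theorem 3.1.** Put $\psi(H)=1-\epsilon e^{-(1-1/r)H}$. This function is concave and nondecreasing, with $\psi(0)\ge0$. Since $k\ge2$, we have $R(\mathbf 1)=k\psi(\log k)>0$. So (10) gives the upper bound.

For the lower bound, let $\ell\le L/2$. Then $\rho\le e^{-2}$ and $\|\gamma_\ell\|_1\le k/6$. Let $\pi=\gamma_\ell/\|\gamma_\ell\|_1$, and let $H=-\sum_j\pi_j\log\pi_j$ be its entropy. Gibbs' inequality, with weight $2^{-i}/k$ on each entry of the $i$th block, gives

$$H\le\log k+(\log2)\sum_{i\ge1}i\rho^{i-1}\le\log k+2\log2\le3\log k.$$

By Jensen's inequality, $\|\pi\|_r\ge e^{-(1-1/r)H}$. The case $r=\infty$ follows by taking a limit. Therefore

$$R(\gamma_\ell)\le\|\gamma_\ell\|_1\,\psi(H)\le\frac k6\,\psi(3\log k)\le\frac k2\,\psi(\log k)<R(\mathbf 1).$$

So (2) fails at $u=0$, $t=1$ for every $\ell\le L/2$. By the first observation, $\ell(R,k)>L/2$. □

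**Proof of Theorem 3.2.** For every normalized symmetric norm,

$$(1-\epsilon)\|x\|_1\le R(x)\le\|x\|_1.$$

If $\ell=\ell(R,k)<L$, then (2) with $u=0$ and $t=1$ gives

$$(1-\epsilon)k<\|\gamma_\ell\|_1\le2ke^{-L/\ell}.$$

Hence in all cases $\ell(R,k)\ge\max\{1,\ L/\log(e/(1-\epsilon))\}$, which gives the lower bound. Theorem 2.1 with $q=k$ gives the matching upper bound. □
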